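\documentclass[11pt,aps,pra,notitlepage,tightenlines,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Dr}{D^{\infty}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ketbra}[1]{\ket{#1}\!\!\bra{#1}}
\newcommand{\deff}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Square-root and logarithmic continuity of the channel Stein exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
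We ask whether the dimension-independent semi-continuity bound of Berta, Lami, and Tomamichel for the quantum relative entropy survives regularisation over many uses of a channel. It does not, and we determine what replaces it. Suppose that two channels satisfy $\NN\leq M\RR$ in the completely positive order, with $M\geq 3$. If $\NN$ and $\RR$ are moved by $\e$ and $\delta$ in diamond distance, their regularised relative entropy drops by at most a universal constant times $\sqrt{\e}\log M+\log^2 M/\log(M/\delta)$. In the worst case over channels both terms are attained up to constant factors, already with a qubit input. An exponentially small change of the alternative hypothesis can therefore move the Stein exponent by an inverse-polynomial amount. We deduce that: (1)~the exponent is uniformly continuous on pairs with $\NN\leq M\RR$, whatever the dimensions and Choi ranks; (2)~it is not almost concave; and (3)~for a fixed $M\geq 8$ and channels from dimension two to dimension four, estimating it to a small accuracy $\eta$ takes $e^{\Theta(1/\eta)}$ uses of an unknown $\RR$ in the worst case.
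\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Berta, Lami, and Tomamichel~\cite{BLT} showed that the relative entropy $D(\rho\|\omega)\coloneqq\Tr\rho(\log\rho-\log\omega)$ obeys a one-sided continuity bound in which no dimension appears. If $\rho\leq M\omega$ and $\frac12\|\rho-\rho'\|_1\leq\e\leq 1-\frac1M$, then
\begin{equation}
D(\rho\|\omega)-D(\rho'\|\omega)\leq \e\log(M-1)+h_2(\e)\, , \label{eq:BLT}
\end{equation}
and this is tight. Here $h_2$ is the binary entropy, and all our logarithms are natural. Their proof rests on Frenkel's formula~\cite{Frenkel}
\begin{equation}
D(\rho\|\omega)=\int_1^\infty\Big(\frac{E_\lambda(\rho\|\omega)}{\lambda}+\frac{E_\lambda(\omega\|\rho)}{\lambda^2}\Big)\dd\lambda\, ,\qquad E_\lambda(\rho\|\omega)\coloneqq\Tr(\rho-\lambda\omega)_+\, ,
\end{equation}
where $E_\lambda$ is the \deff{hockey-stick divergence}. The same formula handles the second argument. If $\frac12\|\omega-\omega'\|_1\leq\delta$, replacing $\omega$ by $\omega'$ lowers the first integrand by at most $\delta$, and only for $\lambda\leq M$. It lowers the second by at most $\delta/\lambda^2$. Hence
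\begin{equation}
D(\rho\|\omega)-D(\rho\|\omega')\leq M\delta\, . \label{eq:second_states}
\end{equation}

Now let $\NN,\RR$ be channels from $A$ to $B$, and write $\NN\leq M\RR$ if $M\RR-\NN$ is completely positive. The channel relative entropy $D(\NN\|\RR)$ is the supremum of the relative entropy of the two outputs over a common pure input, which may be entangled with a reference system. Applying~\eqref{eq:BLT} and~\eqref{eq:second_states} input by input shows that both hold for $D(\NN\|\RR)$, with the diamond norm in place of the trace norm. However, $D(\NN\|\RR)$ is not additive~\cite{FFRS}. The optimal exponent of the type-II error in channel discrimination, or \deff{Stein exponent}, is the \deff{regularised channel relative entropy}~\cite{WangWilde,FFRS}
\begin{equation}
\Dr(\NN\|\RR)\coloneqq\lim_{n\to\infty}\frac1n D\big(\NN^{\otimes n}\big\|\RR^{\otimes n}\big)=\sup_n\frac1n D\big(\NN^{\otimes n}\big\|\RR^{\otimes n}\big)\, .
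\end{equation}
Do~\eqref{eq:BLT} and~\eqref{eq:second_states} hold for this quantity too?

There is reason to expect so. The applications in~\cite{BLT} pass from one copy to many without loss, by exchanging one channel at a time~\cite{LeungSmith}. Along these lines, Xu and Fang~\cite[Proposition~7.8]{XuFang} proved a continuity bound for $\Dr$ when the Choi matrix of $\RR$ is positive definite, with constants that depend on its smallest eigenvalue and on the dimensions. For general pairs, continuity in the \emph{R\'enyi order}, and with it the strong converse, has recently been established~\cite{WangYang,SchmittSutter,GaoJiLiu}. Continuity in the channels has been studied for the geometric divergences, which need no regularisation~\cite{Jones}. We are not aware of an earlier continuity bound for $\Dr$ that depends on $M$ alone, or that allows a singular Choi matrix.

Our main result, Theorem~\ref{thm:main}, is that both~\eqref{eq:BLT} and~\eqref{eq:second_states} fail after regularisation. Let $\NN\leq M\RR$ with $M\geq3$, and let $\NN',\RR'$ be within diamond distance $\e,\delta$ of $\NN,\RR$. Then the supremum of $\Dr(\NN\|\RR)-\Dr(\NN'\|\RR')$ over all such channels is, up to universal constant factors,
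\begin{equation}
\sqrt{\e}\,\log M+\frac{\log^2M}{\log(M/\delta)}\, . \label{eq:informal}
\end{equation}
The dimension still plays no role. But the dependence on $\e$ becomes a square root, and the dependence on $\delta$ degrades from linear to inverse-logarithmic.

For the upper bound we work with operator-valued analytic functions on a strip. A Julia-type inequality shows that such a function stays near a Stinespring isometry, in a form that tolerates perturbations of the first channel. Smoothing the dual function with a band-limited kernel then takes care of the second channel. The lower bound is elementary. It comes from a pair of channels that can be simulated from a pair of states with failure probability $\e$, but that a GHZ-type input distinguishes better than those states by an amount of order $\sqrt\e$.

In Section~\ref{sec:uniform} we extend the upper bound to infinite dimensions and deduce uniform continuity on pairs with $\NN\leq M\RR$. In Section~\ref{sec:concavity} we show that almost concavity, on which the Alicki--Fannes--Winter method~\cite{AlickiFannes,Winter} relies, fails for $\Dr$. Section~\ref{sec:estimation} determines the order of the exponential cost of estimating $\Dr$ from experiments.

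\section{A semi-continuity relation for the Stein exponent}

All systems are finite dimensional, except in Section~\ref{sec:uniform}.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\NN,\NN',\RR,\RR'$ be channels from $A$ to $B$ such that
\begin{equation}
\NN\leq M\RR\, ,\qquad \tfrac12\|\NN-\NN'\|_\diamond\leq\e\, ,\qquad \tfrac12\|\RR-\RR'\|_\diamond\leq\delta \label{eq:hyp}
\end{equation}
for some $M\geq3$ and $\e,\delta\in[0,1]$. Then
\begin{equation}
\Dr(\NN\|\RR)-\Dr(\NN'\|\RR')\leq C\left(\sqrt\e\,\log M+\frac{\log^2M}{\log(M/\delta)}\right), \label{eq:main}
\end{equation}
where the last term is read as zero if $\delta=0$. In that case the right-hand side can also be replaced by $\sqrt{8\e\,(\log^2M+8\pi)}$.

Moreover, both terms are needed for every $M\geq 3$, already when $|A|=2$ and $|B|=4$.
\begin{itemize}
\item[(a)] For every $\e\in(0,\frac14]$ there are channels with $\NN,\NN'\leq M\RR$ and $\frac12\|\NN-\NN'\|_\diamond\leq\e$ such that
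\begin{equation}
\Dr(\NN\|\RR)-\Dr(\NN'\|\RR)\geq\tfrac14\sqrt\e\,\log(M-1)\, . \label{eq:lower_a}
\end{equation}
\item[(b)] For every $\delta\in(0,1]$ there are channels with $\NN\leq M\RR$, $\NN\leq\max\{M,8\}\,\RR'$ and $\frac12\|\RR-\RR'\|_\diamond\leq\delta$ such that
\begin{equation}
\Dr(\NN\|\RR)-\Dr(\NN\|\RR')\geq\frac{\log^2(M-1)}{4000\,\log(M/\delta)}\, . \label{eq:lower_b}
\end{equation}
\end{itemize}
\end{thm}

\begin{rem}
The larger of~\eqref{eq:lower_a} and~\eqref{eq:lower_b} is at least half their sum, and for $\e>\frac14$ one can use the example for $\e=\frac14$. So~\eqref{eq:informal} is the correct order over the whole range $M\geq3$, $\e,\delta\in[0,1]$. The examples depend on $M$ and on $\e$ or $\delta$: the theorem concerns the uniform modulus, and not the behaviour near one fixed pair. We have not optimised the constants.
\end{rem}

\subsection{Tools}

For $\alpha>1$, the \deff{sandwiched R\'enyi divergence} is
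\begin{equation}
\widetilde D_\alpha(\rho\|\omega)\coloneqq\frac1\theta\log\big\|\omega^{-\theta/2}\rho\,\omega^{-\theta/2}\big\|_\alpha\, ,\qquad \theta=1-\frac1\alpha\, .
\end{equation}
We extend $\widetilde D_\alpha$ and $E_\lambda$ to channels in the same way as $D$. We write $D^\infty_\theta(\NN\|\RR)$ for the regularisation of $\widetilde D_\alpha$, labelled by $\theta\in(0,1)$. If $\NN\leq M\RR$ then $0\leq\Dr\leq D^\infty_\theta\leq\log M$, and if no such $M$ exists then $\Dr=\infty$. The function $\Dr$ is lower semi-continuous, being a supremum of such functions. By operator monotonicity of the logarithm,
\begin{equation}
\RR_1\leq c\,\RR_2\quad\Longrightarrow\quad\Dr(\NN\|\RR_2)\leq\Dr(\NN\|\RR_1)+\log c\, . \label{eq:monotone}
\end{equation}
For an operator $T:A\to B\otimes E$, set $\Phi_T\coloneqq\Tr_E[T\,\cdot\,T^\dagger]$. We use four known facts.
\begin{itemize}
\item[(F1)] One has $\Phi_T\leq\Phi_S$ if and only if $T=(\id_B\otimes Z)S$ for a contraction $Z$ between the environments (Douglas's lemma~\cite{Douglas}).
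\item[(F2)] If two channels satisfy $\frac12\|\NN_1-\NN_2\|_\diamond\leq\e$, then $\NN_1\leq\NN_2+\e\Delta$ for some channel $\Delta$ (the dual semi-definite program for the diamond distance~\cite{Watrous}).
\item[(F3)] If $V$ is a Stinespring isometry of $\NN$ and $\lambda\geq1$, there is an operator $T$ with the same environment such that $\Phi_T\leq\lambda\RR$ and $\|V-T\|_\infty^2\leq E_\lambda(\NN\|\RR)$ (Gour~\cite{Gour}, in the form of~\cite[Lemma~2]{WangYang}).
\item[(F4)] One has $\lim_{\theta\to0^+}D^\infty_\theta(\NN\|\RR)=\Dr(\NN\|\RR)$ (\cite[Theorem~1]{WangYang}; see also~\cite{SchmittSutter,GaoJiLiu}).
\end{itemize}

Fix a minimal Stinespring isometry $W:A\to B\otimes E_\RR$ of $\RR$ and a space $E$. Let $X$ be the vector space of all operators $T=(\id_B\otimes Z)W$ with $Z:E_\RR\to E$. By minimality $T$ determines $Z$, so $X$ carries the two norms
\begin{equation}
\|T\|_{(0)}\coloneqq\|T\|_\infty\ \leq\ \|T\|_{(1)}\coloneqq\|Z\|_\infty\, .
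\end{equation}
By (F1), $\|T\|_{(1)}^2$ is the least $\lambda$ such that $\Phi_T\leq\lambda\RR$.

Call an $X$-valued function $F$ on the strip $0\leq\re z\leq1$ \deff{admissible} if it is bounded, continuous, and holomorphic inside. Put $m_j(F)\coloneqq\sup_{t\in\mathbb R}\|F(j+it)\|_{(j)}$ for $j=0,1$. Calder\'on's \deff{interpolation norm} is
\begin{equation}
\|T\|_{(\theta)}\coloneqq\inf\big\{\max\{m_0(F),m_1(F)\}:\ F\text{ admissible},\ F(\theta)=T\big\}\, .
\end{equation}
Translating $F$ and multiplying it by an exponential gives
\begin{equation}
\|F(\theta+it)\|_{(\theta)}\leq m_0(F)^{1-\theta}\,m_1(F)^\theta\, . \label{eq:three_lines}
\end{equation}
By the duality theorem~\cite[Corollary~4.5.2]{BerghLofstrom}, the dual norm $\|\cdot\|^*_{(\theta)}$ is the interpolation norm of $\|\cdot\|^*_{(0)}$ and $\|\cdot\|^*_{(1)}$.

The next lemma recasts the Stinespring estimates of~\cite{Gour,WangYang} in this language, which was first applied to $\widetilde D_\alpha$ by Beigi~\cite{Beigi}. It is only a tool here and we claim no novelty for it, but we give a full proof.

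\begin{lemma}\label{lem:norm}
Let $\NN\leq M\RR$, and let $V:A\to B\otimes E$ be a Stinespring isometry of $\NN$. Then $\|V\|_{(\theta)}=\exp\big[\theta D^\infty_\theta(\NN\|\RR)/2\big]$ for all $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $F(z)=(\id\otimes Z(z))W$ be admissible, with $F(\theta)=V$ and $m_0(F),m_1(F)\leq m$. Take a pure input $\psi$ for $n$ uses, with outputs $\rho$ under $\NN^{\otimes n}$ and $\omega$ under $\RR^{\otimes n}$. Regard the vectors $F(z)^{\otimes n}\ket\psi$ and $W^{\otimes n}\ket\psi$ as matrices $Y(z)$ and $Y_\RR$ whose columns are indexed by the environment. Then
\begin{equation}
Y(z)=Y_\RR\big(Z(z)^{\otimes n}\big)^{\mathsf T},\qquad Y_\RR Y_\RR^\dagger=\omega\, ,\qquad Y(\theta)Y(\theta)^\dagger=\rho\, .
\end{equation}
With powers taken on the support, $\omega^{-z/2}Y(z)$ has Hilbert--Schmidt norm at most $m^n$ on $\re z=0$, and operator norm at most $m^n$ on $\re z=1$. The three-lines theorem for Schatten norms gives
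\begin{equation}
e^{\theta\widetilde D_\alpha(\rho\|\omega)/2}=\big\|\omega^{-\theta/2}Y(\theta)\big\|_{2\alpha}\leq m^n .
\end{equation}
This proves the inequality `$\geq$'.

For the converse, put $d\coloneqq\widetilde D_\alpha(\NN\|\RR)$. Suppose that a test accepts the two outputs with probabilities $p$ and $q$, where $p>\lambda q$. Data processing gives $e^{(\alpha-1)d}\geq p^\alpha q^{1-\alpha}\geq p\lambda^{\alpha-1}$. Hence $E_\lambda(\NN\|\RR)\leq(e^d/\lambda)^{\alpha-1}$. Let $J\coloneqq\lceil\log_4M\rceil$. For $0\leq j<J$ take $T_j$ from (F3) with $\lambda=4^je^d$, and set $T_{-1}\coloneqq0$ and $T_J\coloneqq V$. For all $-1\leq j\leq J$ we then have
\begin{equation}
\|V-T_j\|_{(0)}\leq2^{-j(\alpha-1)},\qquad\|T_j\|_{(1)}\leq2^je^{d/2}.
\end{equation}
Apply~\eqref{eq:three_lines} to constant functions and use $(\alpha-1)(1-\theta)=\theta$. For $0\le j\le J$ this gives
\begin{equation}
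\|T_j-T_{j-1}\|_{(\theta)}\leq\big(2^\alpha\,2^{-j(\alpha-1)}\big)^{1-\theta}\big(2^{j+1}e^{d/2}\big)^\theta\leq4e^{\theta d/2}.
\end{equation}
Summing over $j$ yields $\|V\|_{(\theta)}\leq4(J+1)e^{\theta d/2}$. The same argument for $n$ copies, on the space $X^{\otimes n}$, yields
\begin{equation}
\|V^{\otimes n}\|_{(\theta)}\leq4(nJ+1)\,e^{n\theta D^\infty_\theta(\NN\|\RR)/2}. \label{eq:ncopies}
\end{equation}

Finally, let $j\in\{0,1\}$. By the Hahn--Banach theorem, a functional $g$ on $X$ is the trace pairing of $T$ (if $j=0$) or of $Z$ (if $j=1$) with an operator of trace norm $\|g\|^*_{(j)}$. Therefore $\|g^{\otimes n}\|^*_{(j)}\leq(\|g\|^*_{(j)})^n$. Taking tensor powers of admissible functions and using duality, we get the same inequality for $\|\cdot\|^*_{(\theta)}$. Choosing $g$ to norm $V$ gives $\|V\|_{(\theta)}^n\leq\|V^{\otimes n}\|_{(\theta)}$. Combine this with~\eqref{eq:ncopies} and let $n\to\infty$.
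\end{proof}

\subsection{Perturbing the first channel}

The triangle inequality for $\|\cdot\|_{(\theta)}$ is too weak for our purposes, because nearby channels can have Stinespring isometries at distance of order $\sqrt\e$, and we need an error of order $\e$. We use instead a version of Julia's lemma, in which errors add in quadrature.

\begin{lemma}\label{lem:julia}
Let $V'$ be a Stinespring isometry of a channel $\NN'$ with $\Dr(\NN'\|\RR)<r<\infty$, and let $0<\zeta<\frac12$. There is an admissible $F$ with $m_0(F),m_1(F)\leq1$ such that, for all $z$ with $\re z=\zeta$ and all $c\in\mathbb C$,
\begin{equation}
\big\|F(z)+c\,(V'-F(z))\big\|_\infty^2\leq1+\beta(z)\,|c|^2,\qquad\beta(z)\coloneqq r\,\frac{|\sin(\pi z/2)|^2}{\pi\sin\pi\zeta}\, . \label{eq:julia}
\end{equation}
\end{lemma}

\begin{proof}
Pick $r'$ with $\Dr(\NN'\|\RR)<r'<r$. By (F4) and Lemma~\ref{lem:norm}, for every sufficiently small $\theta$ there is an admissible $F$ with $m_0(F),m_1(F)<1$ and $F(\theta)=\mu V'$, where $\mu\coloneqq e^{-\theta r'/2}$. Since $\|\cdot\|_{(0)}\leq\|\cdot\|_{(1)}$, the maximum principle gives $\|F(z)\|_\infty<1$ on the whole strip.

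Fix a unit vector $\psi\in A$, and put $v\coloneqq V'\psi$ and $f(z)\coloneqq F(z)\psi$. The map $z\mapsto\tan(\pi z/2)$ sends the open strip conformally onto the right half-plane. In this coordinate, the Schwarz--Pick lemma for maps into a Euclidean ball~\cite[Theorem~8.1.4]{Rudin} reads, for $\re z=\zeta$,
\begin{equation}
\frac{|1-\mu\langle v,f(z)\rangle|^2}{(1-\mu^2)(1-\|f(z)\|^2)}\leq\frac{|\sin(\pi(z+\theta)/2)|^2}{\sin\pi\theta\,\sin\pi\zeta}\, .
\end{equation}
We make three observations. First, $|1-\mu\xi|\geq\mu|1-\xi|$ whenever $|\xi|\leq1$. Second, $(1-\mu^2)/(\mu^2\sin\pi\theta)\to r'/\pi$ as $\theta\to0$. Third, the identity
\begin{equation}
\big|\sin\tfrac{\pi(x+it)}2\big|^2=\sin^2\tfrac{\pi x}2+\sinh^2\tfrac{\pi t}2 \label{eq:sine}
\end{equation}
shows that $|\sin(\pi(z+\theta)/2)|/|\sin(\pi z/2)|\to1$ uniformly on $\re z=\zeta$. So we can fix $\theta$, independently of $\psi$ and $z$, such that
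\begin{equation}
|1-\langle v,f(z)\rangle|^2\leq\beta(z)\big(1-\|f(z)\|^2\big)\, .
\end{equation}
With $w\coloneqq v-f(z)$, $x\coloneqq\langle v,w\rangle$ and $\beta=\beta(z)$, this says that $\|w\|^2\leq2\re x-|x|^2/\beta$. Consequently,
\begin{equation}
\begin{aligned}
\|f(z)+cw\|^2&=1+2\re[(c-1)x]+|c-1|^2\|w\|^2\\
&\leq1+2\re[\bar c\,(c-1)x]-|(c-1)x|^2/\beta\\
&\leq1+\beta|c|^2,
\end{aligned}
\end{equation}
where the last step completes the square. Now take the supremum over $\psi$.
\end{proof}

\begin{prop}\label{prop:first}
Let $\NN\leq M\RR$ with $M\geq1$, let $\frac12\|\NN-\NN'\|_\diamond\leq\e$, and set $\Lambda\coloneqq\log^2M+8\pi$. For every $s>0$ and $\theta=s/(1+s)$,
\begin{equation}
D^\infty_\theta(\NN\|\RR)\leq\Dr(\NN'\|\RR)+\frac{4\e}s+\frac{\Lambda s}2\, . \label{eq:first}
\end{equation}
\end{prop}

\begin{proof}
We may assume that $\Dr(\NN'\|\RR)<r<\infty$. Put $\zeta\coloneqq s/(1+2s)$, and take $V'$ and $F$ as in Lemma~\ref{lem:julia}. Let $V$ be a Stinespring isometry of $\NN$. By (F2) and (F1), there are an isometry $V_\Delta$ and a contraction $Z$ such that
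\begin{equation}
V=(\id\otimes Z)\big(V'\oplus\sqrt\e\,V_\Delta\big)\, .
\end{equation}
Set $F_1(z)\coloneqq(\id\otimes Z)(F(z)\oplus0)$, so that $\|F_1(z)\|_{(1)}\leq\|F(z)\|_{(1)}$. On the narrower strip $\zeta\leq\re z\leq1$ define
\begin{equation}
F_2(z)\coloneqq F_1(z)+c(z)\big(V-F_1(z)\big)\, ,\qquad c(z)\coloneqq\frac{\sin\pi\zeta}{\sin(\pi z/2)}\;M^{-\frac{z-2\zeta}{2(1-2\zeta)}}.
\end{equation}
This function is bounded and continuous, is holomorphic inside, and satisfies $F_2(2\zeta)=V$. On the line $\re z=\zeta$,
\begin{equation}
\begin{aligned}
\|F_2(z)\|_{(0)}^2&\overset{\text{(i)}}{\leq}\big\|F(z)+c(z)(V'-F(z))\big\|_\infty^2+\e|c(z)|^2\\
&\overset{\text{(ii)}}{\leq}1+\big(\beta(z)+\e\big)\frac{M^s\sin^2\pi\zeta}{|\sin(\pi z/2)|^2}\\
&\overset{\text{(iii)}}{\leq}1+M^s(rs+4\e)\, .
\end{aligned}
\end{equation}
In~(i) we dropped the contraction $Z$ and used that the two summands have orthogonal ranges. In~(ii) we applied~\eqref{eq:julia} and $\zeta/(1-2\zeta)=s$. In~(iii) we used $\sin\pi\zeta\leq\pi s$ for the term containing $\beta$, and $\sin\pi\zeta\leq2\sin(\pi\zeta/2)\leq 2|\sin(\pi z/2)|$ for the other.

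On the line $\re z=1$ we have $|c(z)|\leq\pi s/\sqrt M$ by~\eqref{eq:sine}. Since $\|V\|_{(1)}\leq\sqrt M$, it follows that
\begin{equation}
\|F_2(z)\|_{(1)}\leq1+|c(z)|\big(\sqrt M+1\big)\leq1+2\pi s\, .
\end{equation}
Rescaling the narrower strip to unit width sends $2\zeta$ to $\zeta/(1-\zeta)=\theta$. Hence~\eqref{eq:three_lines} and Lemma~\ref{lem:norm} give
\begin{equation}
D^\infty_\theta(\NN\|\RR)\leq\frac1s\log\big(1+M^s(rs+4\e)\big)+4\pi s\, .
\end{equation}
For $a,b\geq0$ we have $\log(1+e^ab)=a+\log(e^{-a}+b)\leq a+e^{-a}-1+b\leq b+a^2/2$. Apply this with $a=s\log M$ and $b=rs+4\e$, and let $r$ decrease to $\Dr(\NN'\|\RR)$.
\end{proof}

\subsection{Perturbing the second channel}

We now show that a small perturbation of $\RR$ can be compensated by raising the R\'enyi order slightly. The proof smooths a nearly optimal dual function in the imaginary direction. Proposition~\ref{prop:first}, used with $\e=0$, ensures that smoothing on the scale $\theta$ changes its value only to order $\theta^2$.

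Fix a real, even, smooth function supported in $[-\frac12,\frac12]$, and let $k$ be the square of its Fourier transform, normalised so that $\int_{\mathbb R}k=1$. Then $k$ is entire, non-negative on $\mathbb R$, and rapidly decreasing uniformly in horizontal strips. By Plancherel's theorem,
\begin{equation}
\int_{\mathbb R}|k(u+iy)|\,\dd u\leq e^{|y|}. \label{eq:kernel}
\end{equation}
Set $C_0\coloneqq1536\int_{\mathbb R}(1+|u|)^4k(u)\,\dd u$.

\begin{prop}\label{prop:second}
Let $\NN\leq M\RR$, where $\RR$ has a positive definite Choi matrix, and set $\Lambda\coloneqq\log^2M+8\pi$. Let $\widehat\RR\coloneqq(\RR+\delta\Delta)/(1+\delta)$ for a channel $\Delta$ and $\delta\geq0$. If $\theta>0$ and $C_0\Lambda\theta^2\leq\frac12$, then
\begin{equation}
\Dr(\NN\|\RR)\leq D^\infty_\theta(\NN\|\widehat\RR)+4C_0\Lambda\theta+2\sqrt{M\delta}\;e^{1/\theta}.
\end{equation}
\end{prop}

\begin{proof}
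Write $r\coloneqq\Dr(\NN\|\RR)$, and let $V$ be a Stinespring isometry of $\NN$. For both $\RR$ and $\widehat\RR$, the space $X$ consists of all operators $A\to B\otimes E$. The norm $\|\cdot\|_{(0)}$ is common to both, and we use square brackets for the other norms associated with $\widehat\RR$. If $\|T\|_{[1]}\leq1$, then $\Phi_T\leq\RR+\delta\Delta$. By (F1), $T=T_1+\sqrt\delta\,T_2$ with $\|T_1\|_{(1)}\leq1$ and $\|T_2\|_{(0)}\leq1$. Every functional $g$ therefore satisfies
\begin{equation}
\|g\|^*_{[1]}\leq\|g\|^*_{(1)}+\sqrt\delta\,\|g\|^*_{(0)}\, . \label{eq:dual_perturbed}
\end{equation}

By Lemma~\ref{lem:norm}, $\|V\|_{(\theta)}\geq e^{\theta r/2}$. By duality, there is an admissible function $G$ with values in $X^*$ such that $\|G(j+it)\|^*_{(j)}\leq1$ for $j=0,1$, and such that
\begin{equation}
f(z)\coloneqq e^{-zr/2}\,\langle G(z),V\rangle\qquad\text{satisfies}\qquad f(\theta)\geq1-\Lambda\theta^2.
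\end{equation}
For $0<x\leq\frac12$ we have
\begin{equation}
|f(x+it)|\leq e^{-xr/2}\,\|V\|_{(x)}\leq e^{\Lambda x^2/2}. \label{eq:growth}
\end{equation}
The first inequality is~\eqref{eq:three_lines} for the dual norms. The second combines Lemma~\ref{lem:norm} with Proposition~\ref{prop:first} for $\NN'=\NN$, $\e=0$ and $s=x/(1-x)\leq2x$.

We claim that for all real $t$, with $b\coloneqq4(\theta+|t|)$,
\begin{equation}
1-\re f(\theta+it)\leq6\Lambda b^4/\theta^2. \label{eq:harnack}
\end{equation}
If $\Lambda b^2>1$, the right-hand side exceeds $6$, while the left-hand side is at most $1+e^{1/4}$ by~\eqref{eq:growth}. If $\Lambda b^2\leq1$, then $b<\frac12$, and~\eqref{eq:growth} shows that $U\coloneqq1+\Lambda b^2-\re f$ is a non-negative harmonic function on $0<\re z<b$. Also, $U(\theta)\leq2\Lambda b^2$. Harnack's inequality in discs of radius $b/2$, centred first at $b/2+it$ and then twice at $b/2$, gives
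\begin{equation}
U(\theta+it)\leq\frac b\theta\,U\Big(\frac b2+it\Big)\leq\frac{3b}\theta\,U\Big(\frac b2\Big)\leq\frac{3b^2}{\theta^2}\,U(\theta)\, .
\end{equation}
Since $1-\re f\leq U$, this proves~\eqref{eq:harnack}.

Now define the admissible function
\begin{equation}
G_1(z)\coloneqq\int_{\mathbb R}e^{-(z+i\theta u)r/2}\,G(z+i\theta u)\,k(u)\,\dd u\, .
\end{equation}
By~\eqref{eq:harnack} and the definition of $C_0$, we have $\re\langle G_1(\theta),V\rangle\geq1-C_0\Lambda\theta^2$. Since $k$ is a probability density, $\|G_1(it)\|^*_{(0)}\leq1$ and $\|G_1(1+it)\|^*_{(1)}\leq e^{-r/2}$. For $z=1+it$ we may also shift the contour from $u$ to $u+i/\theta$, which moves the argument of $G$ across the strip:
\begin{equation}
G_1(1+it)=\int_{\mathbb R}e^{-i(t+\theta u)r/2}\,G(it+i\theta u)\,k(u+i/\theta)\,\dd u\, .
\end{equation}
Thus $\|G_1(1+it)\|^*_{(0)}\leq e^{1/\theta}$ by~\eqref{eq:kernel}. Together with~\eqref{eq:dual_perturbed} and $e^r\leq M$, this gives
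\begin{equation}
\|G_1(1+it)\|^*_{[1]}\leq e^{-r/2}\big(1+\sqrt{M\delta}\,e^{1/\theta}\big)\, .
\end{equation}
Applying~\eqref{eq:three_lines}, duality and Lemma~\ref{lem:norm} to $\widehat\RR$, we obtain
\begin{equation}
1-C_0\Lambda\theta^2\leq\|G_1(\theta)\|^*_{[\theta]}\,\|V\|_{[\theta]}\leq\big(1+\sqrt{M\delta}\,e^{1/\theta}\big)^\theta\exp\Big[\tfrac\theta2\big(D^\infty_\theta(\NN\|\widehat\RR)-r\big)\Big]\, .
\end{equation}
To conclude, take logarithms and use $-\log(1-y)\leq2y$ for $0\leq y\leq\frac12$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
If $\delta=0$, use $\Dr\leq D^\infty_\theta$ and minimise~\eqref{eq:first} over $s$. This gives the bound $\sqrt{8\e\Lambda}$. With $L\coloneqq\log M>1$ we have $\Lambda\leq27L^2$, so~\eqref{eq:main} follows in this case.

Let $\delta>0$. We may assume that $\RR$ has a positive definite Choi matrix. Indeed, mixing both $\RR$ and $\RR'$ with the completely depolarising channel, with weight $\kappa$, preserves~\eqref{eq:hyp} with $M/(1-\kappa)$ in place of $M$. We can then let $\kappa\to0$, using lower semi-continuity for $\Dr(\NN\|\RR)$ and~\eqref{eq:monotone} for $\Dr(\NN'\|\RR')$. Put
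\begin{equation}
\Gamma\coloneqq\log\frac M\delta\, ,\qquad\theta\coloneqq\frac{\sqrt\e}L+\frac8\Gamma\, ,\qquad c_0\coloneqq(54C_0)^{-1/2}.
\end{equation}
It suffices to bound the left-hand side of~\eqref{eq:main} by a constant times $L^2\theta$. If $\theta>c_0/L$, this is immediate from $\Dr(\NN\|\RR)\leq L\leq L^2\theta/c_0$.

Otherwise $C_0\Lambda\theta^2\leq\frac12$, $\theta\leq\frac12$ and $\Gamma\geq8L$. In particular,
\begin{equation}
\delta\leq\sqrt{M\delta}\;e^{1/\theta}\leq e^{L-\Gamma/2+\Gamma/8}\leq e^{-\Gamma/4}\leq\theta\, . \label{eq:small}
\end{equation}
By (F2), $\RR'\leq\RR+\delta\Delta=(1+\delta)\widehat\RR$ for a channel $\Delta$. Then
\begin{equation}
\begin{aligned}
\Dr(\NN\|\RR)&\overset{\text{(iv)}}{\leq}D^\infty_\theta(\NN\|\widehat\RR)+(108C_0+2)L^2\theta\\
&\overset{\text{(v)}}{\leq}\Dr(\NN'\|\widehat\RR)+(108C_0+36)L^2\theta\\
&\overset{\text{(vi)}}{\leq}\Dr(\NN'\|\RR')+(108C_0+37)L^2\theta\, .
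\end{aligned}
\end{equation}
Step~(iv) is Proposition~\ref{prop:second} with~\eqref{eq:small}. Step~(v) is Proposition~\ref{prop:first} for $\NN\leq2M\widehat\RR$, where we used $\theta\leq s\leq2\theta$, $\e/\theta\leq L^2\theta$ and $\log^2(2M)+8\pi\leq30L^2$. Step~(vi) follows from~\eqref{eq:monotone} and~\eqref{eq:small}.
\end{proof}

\subsection{Optimality}

This subsection does not use the interpolation norms. Let $A$ have the orthonormal basis $\ket a,\ket b$, and let $B$ have the orthonormal basis $\ket0,\ket1,\ket b,\ket e$. Given $M\geq3$ and $\e\in(0,\frac14]$, set
\begin{equation}
\gamma\coloneqq\sqrt{\frac\e{1-\e}}\, ,\qquad p_0\coloneqq\frac{1-\gamma}2\, ,\qquad p_1\coloneqq\frac{1+\gamma}2\, ,\qquad\lambda\coloneqq\frac1{M-1}\, ,\qquad\ell\coloneqq\log(M-1)\, .
\end{equation}
Note that $p_0^2+p_1^2=1/(2(1-\e))$. For $j=0,1$ let
\begin{equation}
V_j\coloneqq\tfrac1{\sqrt2}\ket j\!\!\bra a+p_j\ketbra b\, .
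\end{equation}
Then $V\coloneqq V_0+V_1$ is an isometry, sending $\ket a$ to $\ket+\coloneqq(\ket0+\ket1)/\sqrt2$ and fixing $\ket b$. With $Q\coloneqq\id-V_0^\dagger V_0-\lambda V_1^\dagger V_1\geq0$ and the erasure channel $\EE(\rho)\coloneqq\Tr[\rho]\ketbra e$, define
\begin{equation}
\begin{gathered}
\NN(\rho)\coloneqq V\rho V^\dagger,\qquad\NN'\coloneqq(1-\e)\NN+\e\,\EE\, ,\\
\RR(\rho)\coloneqq V_0\rho V_0^\dagger+\lambda V_1\rho V_1^\dagger+\Tr[Q\rho]\ketbra e\, .
\end{gathered}\label{eq:example}
\end{equation}
Clearly $\frac12\|\NN-\NN'\|_\diamond\leq\e$. Since $1+1/\lambda=M$, fact (F1) gives $\NN\leq M\RR$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first bound $\Dr(\NN'\|\RR)$ from above, by simulating both channels with one programmable processor; this is a standard device~\cite{NielsenChuang,WBHK}. Let the program register have the basis $\ket0,\ket1,\ket e$, and define
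\begin{equation}
K(\ket j\otimes\ket\phi)\coloneqq\sqrt{2(1-\e)}\;V_j\ket\phi\quad(j=0,1)\, ,\qquad K(\ket e\otimes\ket\phi)\coloneqq0\, .
\end{equation}
Then $KK^\dagger=(1-\e)(\ketbra0+\ketbra1)+\ketbra b\leq\id$. Hence
\begin{equation}
\PP(Y)\coloneqq KYK^\dagger+\Tr[(\id-K^\dagger K)Y]\ketbra e
\end{equation}
is a channel. The program $\ketbra+$ makes it act as $\NN'$, and the program
\begin{equation}
\omega\coloneqq\frac{\ketbra0+\lambda\ketbra1}{2(1-\e)}+\Big(1-\frac{1+\lambda}{2(1-\e)}\Big)\ketbra e
\end{equation}
makes it act as $\RR$. Here $\omega$ is a state because $\lambda\leq\frac12$ and $\e\leq\frac14$. As $\ketbra+\leq(1-\e)M\omega$, we get $\NN'\leq M\RR$. Data processing on $n$ copies of the program gives
\begin{equation}
\Dr(\NN'\|\RR)\leq D\big(\ketbra+\,\big\|\,\omega\big)=\log\big(2(1-\e)\big)+\frac\ell2\, . \label{eq:program}
\end{equation}

Next we exhibit a test for $\NN$ against $\RR$. For $x\in\{0,1\}^n$ write $|x|$ for the Hamming weight, $V_x\coloneqq\bigotimes_iV_{x_i}$ and $p_x\coloneqq\prod_ip_{x_i}$. Put $\nu\coloneqq\frac12+\frac\gamma4$ and $\LL\coloneqq\{x:|x|\leq\nu n\}$. The input and the (unnormalised) test vector are
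\begin{equation}
\ket\psi\coloneqq\sqrt{\tfrac1n}\,\ket a^{\otimes n}+\sqrt{1-\tfrac1n}\,\ket b^{\otimes n},\qquad\ket\chi\coloneqq\ket b^{\otimes n}-\sqrt{(n-1)2^n}\,\sum_{x\in\LL}p_x\ket x\, .
\end{equation}
They are chosen so that all strings in $\LL$ interfere destructively:
\begin{equation}
\bra\chi V_x\ket\psi=\begin{cases}0&\text{if }x\in\LL,\\ \sqrt{1-1/n}\;p_x&\text{if }x\notin\LL.\end{cases} \label{eq:interference}
\end{equation}
Since $p_x$ increases with $|x|$ and $|\LL|\leq2^n$,
\begin{equation}
2^n\sum_{x\in\LL}p_x^2\leq\big(4p_0^{2(1-\nu)}p_1^{2\nu}\big)^n=\Big((1-\gamma)^{1-\gamma/2}(1+\gamma)^{1+\gamma/2}\Big)^n.
\end{equation}
The logarithm of the last base is $\sum_{j\geq1}\big(\frac1{2j-1}-\frac1j\big)\gamma^{2j}<0$. Therefore $\|\chi\|\geq1$ and $\|\chi\|\to1$.

Consider the projection onto $\ket\chi$. Since $V^{\otimes n}=\sum_xV_x$, under $\NN^{\otimes n}$ it accepts with probability
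\begin{equation}
P_n=\frac{1-1/n}{\|\chi\|^2}\Big(\sum_{x\notin\LL}p_x\Big)^2\longrightarrow1\, ,
\end{equation}
by the law of large numbers and $\nu<p_1$. Under $\RR^{\otimes n}$, outputs containing $\ket e$ are orthogonal to $\ket\chi$. By~\eqref{eq:interference}, the acceptance probability is then
\begin{equation}
P'_n\leq\sum_{x\notin\LL}\lambda^{|x|}p_x^2\leq\lambda^{\nu n}(p_0^2+p_1^2)^n.
\end{equation}
Data processing gives $D(\NN^{\otimes n}\|\RR^{\otimes n})\geq P_n\log(1/P'_n)-\log2$, and so
\begin{equation}
\Dr(\NN\|\RR)\geq\log\big(2(1-\e)\big)+\frac\ell2+\frac{\gamma\ell}4\, .
\end{equation}
Subtract~\eqref{eq:program} and use $\gamma\geq\sqrt\e$.
\end{proof}

Part~(b) comes from a contrast. Once a little white noise is added to $\RR$, the dependence on $\e$ is no longer a square root, so the noise must have destroyed the advantage that we just found. The next lemma makes this quantitative. Its proof is the telescoping argument of~\cite{LeungSmith}, used as in~\cite[Proposition~7.8]{XuFang}. We write $\Pi(\rho)\coloneqq\Tr[\rho]\,\id/d$ for the completely depolarising channel, where $d\coloneqq|B|$.

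\begin{lemma}\label{lem:telescope}
If $\RR'\geq\kappa\Pi$ with $\kappa>0$, and $\frac12\|\NN-\NN'\|_\diamond\leq\e\leq1-d^{-2}$, then
\begin{equation}
\Dr(\NN\|\RR')-\Dr(\NN'\|\RR')\leq\e\log(d^4/\kappa)+h_2(\e)\, .
\end{equation}
\end{lemma}

\begin{proof}
Fix an input for $n$ uses. Let $\omega$ be its output under $\RR'^{\otimes n}$, and $\rho_i$ its output under $\NN^{\otimes i}\otimes\NN'^{\otimes(n-i)}$. All $\rho_i$ are supported within the support of $\omega$. Fix $i$, and let $S$ comprise the reference and all outputs except $B_i$. The states $\rho_i$ and $\rho_{i-1}$ are within trace distance $\e$ and have the same marginal on $S$. With $\tau\coloneqq(\id/d)\otimes\omega_S$, this gives
\begin{equation}
D(\rho_i\|\omega)-D(\rho_{i-1}\|\omega)=H(B_i|S)_{\rho_{i-1}}-H(B_i|S)_{\rho_i}-\Tr\big[(\rho_i-\rho_{i-1})(\log\omega-\log\tau)\big]\, .
\end{equation}
By the equal-marginal bound of~\cite{BLT} (see also~\cite{ABDJCG}), the conditional entropies differ by at most $\e\log(d^2-1)+h_2(\e)$. Moreover $\kappa\tau\leq\omega\leq d^2\tau$, so on the common support the spectrum of $\log\omega-\log\tau$ lies in $[\log\kappa,\log d^2]$. The last term thus contributes at most $\e\log(d^2/\kappa)$. Sum over $i$, optimise the input, and divide by $n$.
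\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $t\coloneqq\ell/(500\log(M/\delta))\leq\frac1{500}$, and take the channels~\eqref{eq:example} with $\e=t^2$. Let
\begin{equation}
\RR'\coloneqq(1-\kappa)\RR+\kappa\Pi\, ,\qquad\kappa\coloneqq\e\delta\, .
\end{equation}
Then $\frac12\|\RR-\RR'\|_\diamond\leq\delta$. Since $\NN\leq M\RR$ and $\NN\leq8\Pi$, we also have $\NN\leq\max\{M,8\}\RR'$. Now
\begin{equation}
\begin{aligned}
\Dr(\NN\|\RR')&\overset{\text{(vii)}}{\leq}\Dr(\NN'\|\RR')+\e\log\frac{256\,e}{\e^2\delta}\\
&\overset{\text{(viii)}}{\leq}\Dr(\NN'\|\RR)+\e\log\frac{6000}{\e^2\delta}\\
&\overset{\text{(ix)}}{\leq}\Dr(\NN\|\RR)-t\Big(\frac\ell4-t\log\frac1\delta-t\log\frac{6000}{t^4}\Big)\, .
\end{aligned}
\end{equation}
In~(vii) we used Lemma~\ref{lem:telescope} and $h_2(\e)\leq\e\log(e/\e)$. In~(viii) we used~\eqref{eq:monotone}, $-\log(1-\kappa)\leq2\e$ and $256e^3<6000$. Step~(ix) is part~(a).

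By the choice of $t$, we have $t\log(1/\delta)\leq\ell/500$. The function $t\log(6000/t^4)$ increases on $(0,\frac1{500}]$ and is below $0.068$ there, while $0.068<\frac1{10}\log2\leq\ell/10$. The bracket is therefore at least $\ell/8$, and $t\ell/8$ is the right-hand side of~\eqref{eq:lower_b}.
\end{proof}

\section{Applications}

\subsection{Uniform continuity in arbitrary dimension}\label{sec:uniform}

Like~\eqref{eq:BLT}, our bound remains meaningful for infinite-dimensional systems.

\begin{cor}\label{cor:uniform}
The upper bounds of Theorem~\ref{thm:main} hold for channels between arbitrary separable Hilbert spaces. If, in addition to~\eqref{eq:hyp}, one has $\NN'\leq M\RR'$, then they hold for $|\Dr(\NN\|\RR)-\Dr(\NN'\|\RR')|$.
\end{cor}

\begin{proof}
Let $P_j$ and $Q_j$ be finite-rank projections that increase to the identities on $A$ and $B$, and let $\ket0$ be a unit vector in the range of $Q_1$. Restrict the input of each of the four channels to the range of $P_j$, and compose each with
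\begin{equation}
Y\mapsto Q_jYQ_j+\Tr[(\id-Q_j)Y]\ketbra0\, .
\end{equation}
The resulting finite-dimensional channels $\NN_j,\NN_j',\RR_j,\RR_j'$ still satisfy~\eqref{eq:hyp}. By data processing, $\Dr(\NN'_j\|\RR'_j)\leq\Dr(\NN'\|\RR')$.

Given a pure input for $n$ uses, project it with $P_j^{\otimes n}$ and normalise. Its outputs under $\NN_j^{\otimes n}$ and $\RR_j^{\otimes n}$ converge in trace norm to the original outputs. Lower semi-continuity of the relative entropy then gives $\Dr(\NN\|\RR)\leq\liminf_j\Dr(\NN_j\|\RR_j)$, which proves the first claim. For the second, exchange the two pairs.
\end{proof}

Compared with~\cite[Proposition~7.8]{XuFang}, this replaces the positive definiteness of the Choi matrix by the weaker domination assumption, and it removes all dimension factors. Theorem~\ref{thm:main} shows that the slower modulus is unavoidable in this generality.

\subsection{Failure of almost concavity}\label{sec:concavity}

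For states one has the almost concavity inequality
\begin{equation}
D\big((1-\e)\rho_0+\e\rho_1\,\big\|\,\omega\big)\geq(1-\e)D(\rho_0\|\omega)+\e D(\rho_1\|\omega)-h_2(\e)\, . \label{eq:concavity}
\end{equation}
This has no analogue for $\Dr$ with a remainder of smaller order than $\sqrt\e$. Indeed, the channels~\eqref{eq:example} with $M=3$ satisfy
\begin{equation}
\Dr\big((1-\e)\NN+\e\,\EE\,\big\|\,\RR\big)\leq(1-\e)\Dr(\NN\|\RR)-\tfrac{\log2}4\sqrt\e+\e\log3\, .
\end{equation}
Thus losing a fraction $\e$ of the outputs under the null hypothesis can cost order $\sqrt\e$ in the exponent.

This also constrains the \deff{amortised} expression~\cite{WBHK,FFRS}
\begin{equation}
\Dr(\NN\|\RR)=\sup_{\rho,\sigma}\big\{D\big(\NN(\rho)\big\|\RR(\sigma)\big)-D(\rho\|\sigma)\big\}\, , \label{eq:amortised}
\end{equation}
where $\rho,\sigma$ are states on $A$ and a finite-dimensional reference, with $D(\rho\|\sigma)<\infty$. To come within $\eta$ of the supremum, one may need inputs whose relative entropy is already of order $1/\eta$.

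\begin{cor}
Let $\NN,\RR$ be as in~\eqref{eq:example}, and let $\rho,\sigma$ come within $\eta\coloneqq\frac18\sqrt\e\,\log(M-1)$ of the supremum in~\eqref{eq:amortised}. Then
\begin{equation}
D(\rho\|\sigma)\geq\frac{\log^2(M-1)}{64\,\eta}-\log\frac{eM}\e\, .
\end{equation}
\end{cor}

\begin{proof}
Use the same inputs for $\NN'$. By~\eqref{eq:concavity} and~\eqref{eq:amortised},
\begin{equation}
\Dr(\NN'\|\RR)\geq\Dr(\NN\|\RR)-\eta-\e\,D\big(\NN(\rho)\big\|\RR(\sigma)\big)-h_2(\e)\, .
\end{equation}
By~\eqref{eq:lower_a}, the left-hand side is at most $\Dr(\NN\|\RR)-2\eta$. Now use $D(\NN(\rho)\|\RR(\sigma))\leq D(\rho\|\sigma)+\log M$ and $h_2(\e)\leq\e\log(e/\e)$.
\end{proof}

\subsection{Estimating the exponent from experiments}\label{sec:estimation}

Suppose that $\NN$ is known, that $\RR$ is available as a black box, and that we are promised that $\NN\leq M\RR$. We wish to estimate $\Dr(\NN\|\RR)$ to additive accuracy $\eta$, with success probability at least $\frac23$. Arbitrary adaptive protocols are allowed, and we count only uses of $\RR$. For the unregularised quantity $D(\NN\|\RR)$, tomography and~\eqref{eq:second_states} show that polynomially many uses in $M/\eta$ suffice in fixed dimensions.

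\begin{cor}
Let $M\geq8$ and $0<\eta\leq\log^2(M-1)/(12000\log M)$. There is a channel $\NN$ with $|A|=2$ and $|B|=4$ for which the above task requires, in the worst case over $\RR$, at least
\begin{equation}
\frac1{3M}\exp\left[\frac{\log^2(M-1)}{12000\,\eta}\right]
\end{equation}
uses. Conversely, in any fixed finite dimensions, $\exp\big[O(\log^2M/\eta)\big]$ uses suffice for every $\NN$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) with $\delta=M\exp[-\log^2(M-1)/(12000\eta)]\leq1$. Both $\RR$ and $\RR'$ satisfy the promise, and their exponents differ by at least $3\eta$. A successful protocol therefore tells them apart with bias at least $\frac13$. With $q$ uses, exchanging one use at a time bounds the bias by $q\delta$. Hence $q\geq1/(3\delta)$.

For the converse, put $\delta\coloneqq\exp[-C\log^2M/\eta]$. With $O(\delta^{-2})$ uses, tomography of the Choi state yields an estimate that is within diamond distance $\delta/2$ of $\RR$ with probability at least $\frac23$. Choose any channel $\RR'$ that satisfies the promise and lies within $\delta/2$ of the estimate, and output $\Dr(\NN\|\RR')$. By Corollary~\ref{cor:uniform}, the error is at most $\eta$.
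\end{proof}

\section{Conclusion}

We have determined the worst-case modulus of semi-continuity of the channel Stein exponent for $M\geq3$, up to universal constants. Unlike for states, we do not know the exact function. For $\delta=0$, when first $M\to\infty$ and then $\e\to0$, the coefficient of $\sqrt\e\log M$ lies between $\frac14$ and $\sqrt8$.

The main question left open is local. Our examples vary with the size of the perturbation, and Lemma~\ref{lem:telescope} rules out a square-root singularity at any pair whose second Choi matrix is positive definite. Is there one fixed finite-dimensional pair at which the square root, or the inverse logarithm, is attained? It would also be interesting to know whether the regularised R\'enyi divergences of a fixed order $\alpha<1$ are similarly sensitive.

\end{document}
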